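# A Short Proof of the Worst-Case Inventory Cost Formula in Distributionally Robust Cyclic Inventory Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Jia, Schrotenboer, Marandi, and Chen (2026). It concerns a replenishment interval of $n$ periods that starts at a nonnegative order-up-to level. Demands are nonnegative, with given ranges, means, and bounds on mean absolute deviations, and their dependence is unrestricted. The theorem states that the worst-case expected inventory cost is the value of a linear program, whose optimal solutions give worst-case distributions with at most $n+1$ atoms. We prove it by taking one expectation and reversing that step. The proof needs no duality and no theorem on finitely supported extremal distributions. As supplements, we evaluate the program in closed form for nonnegative unit costs and interior means. We also rederive the accompanying chance-constraint reformulations for tolerances in $(0,1)$, with overshoot defined by a strict inequality.

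**Key words:** cyclic inventory routing; distributionally robust optimization; moment problems; linear programming

## 1. Introduction

Cyclic inventory routing problems ask for a repeating schedule of deliveries from a warehouse to its retailers. Long intervals between deliveries save transportation cost, but expose the retailers to higher holding and backorder costs. When the demand distribution is only partly known, the planner must therefore evaluate the worst-case expected cost of each candidate interval. Jia et al. (2026, Theorem 1 and Corollary 1) show that, under range, mean, and mean absolute deviation information, this amounts to solving a small linear program. Their branch-and-price algorithm relies on this result.

The existing proof, however, is considerably more involved than the program it produces. It passes to a semi-infinite dual, splits the constraints according to the period in which stock runs out, and dualizes each part. This requires three cases, a perturbation of the support, and a continuity argument. A further dualization yields the program, and the worst-case distribution is then verified separately.

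Earlier work on moment problems offers three related streams. The first reduces general worst-case expectations to finite convex programs (Han et al. 2015, Zhen et al. 2021). The simplest proof we know in this stream is the primal one of Han et al. (2015, Section 3.1). It invokes the finite-support theorem of Rogosinski (1958), takes an optimal discrete distribution, merges atoms lying on the same piece of the objective, and changes variables. The second stream, on persistency in discrete optimization, uses the probabilities of events and the moments on those events as decision variables (Bertsimas et al. 2006, Natarajan et al. 2009). The third identifies extremal distributions explicitly. Ben-Tal and Hochman (1972) obtain three-point distributions in one dimension, and Long et al. (2024) couple such marginals monotonically for convex supermodular costs.

In this work, we apply the device of the second stream to the period in which stock runs out. The device is not ours, and it can be viewed as performing all the merges of Han et al. (2015) at once. Our observation is that nothing else is needed here. The constraints of Jia et al. (2026) confine each atom to a polytope on which the cost is affine, so distributions and feasible solutions can be converted into each other without changing the cost. This removes the three dualizations of the original proof. It also removes the finite-support theorem, the initial optimal distribution, and the merging argument of the primal proof.

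Our contributions are the following.

- We prove Theorem 1 and Corollary 1 of Jia et al. (2026) in full, for nonnegative demands with unrestricted dependence and any nonnegative order-up-to level. The proof uses linearity of expectation, the triangle inequality, and compactness of a polytope. It shows that the attainable expected costs are exactly the feasible objective values of the program.
- We give brief direct proofs of two supplements, both known in substance. One is a closed form for the optimal value when unit costs are nonnegative and means are interior. The other is the chance-constraint reformulation for tolerances in $(0,1)$, where the overshoot event must be defined by a strict inequality. The main proof uses neither.

Section 2 specifies the setting, Section 3 states the results, and Section 4 concludes. All proofs appear in Appendix A.

### 1.1. Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Inequalities and absolute values of vectors are taken componentwise. For $\boldsymbol z\in\mathbb R^n$, let $D_t(\boldsymbol z)=z_1+\dots+z_t$, with $D_0=0$. The unit mass at $\boldsymbol z$ is $\delta_{\boldsymbol z}$, and the indicator of an event $A$ is $\mathbf 1_A$.

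## 2. Problem Description

Fix a retailer and a replenishment interval, and number its periods $1,\dots,n$ in the order in which they occur. This also covers intervals that wrap around the end of the planning cycle. The data are vectors in $\mathbb R^n$ satisfying

$$
\boldsymbol 0\le\underline{\boldsymbol\zeta}\le\boldsymbol\mu\le\bar{\boldsymbol\zeta},\qquad \boldsymbol\sigma\ge\boldsymbol 0 .
$$

With $Z=\{\boldsymbol z\in\mathbb R^n:\underline{\boldsymbol\zeta}\le\boldsymbol z\le\bar{\boldsymbol\zeta}\}$, the distribution of the demand vector $\boldsymbol\zeta$ belongs to

$$
\mathcal P=\bigl\{\mathbb P:\ \mathbb P(\boldsymbol\zeta\in Z)=1,\ \ \mathbb E_{\mathbb P}[\boldsymbol\zeta]=\boldsymbol\mu,\ \ \mathbb E_{\mathbb P}|\boldsymbol\zeta-\boldsymbol\mu|\le\boldsymbol\sigma\bigr\}.
$$

Jia et al. (2026) impose these conditions on all retailers and periods jointly. Restricting to one interval loses nothing, since the remaining demands can be fixed at their means.

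As in their theorem, the interval starts with inventory equal to the order-up-to level $s\ge0$. For unit holding cost $h$ and unit backorder cost $b$, the cost of a demand path and the worst-case expected cost are

$$
c(\boldsymbol z)=\sum_{t=1}^n\Bigl(h\bigl(s-D_t(\boldsymbol z)\bigr)^++b\bigl(D_t(\boldsymbol z)-s\bigr)^+\Bigr),
\qquad
f^{\rm inv}(s)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[c(\boldsymbol\zeta)].
$$

**Remark 1 (Dependence Across Periods).** The verbal model of Jia et al. (2026) mentions independent demands. Their displayed ambiguity set and their proof allow every joint distribution on the real box $Z$, and we do the same. This reading is necessary for the theorem. Take $n=2$, $s=2$, $h=b=1$, and demands with range $[0,2]$, mean $1$, and deviation bound $1$. Then $\mathbb E[c(\boldsymbol\zeta)]=1+\mathbb E|\zeta_1+\zeta_2-2|$. This equals $3$ under $\frac12\delta_{(0,0)}+\frac12\delta_{(2,2)}$. Under independence it is at most $1+\sqrt2$, because each variance is at most $1$. ∎

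## 3. Deterministic Reformulation

We first treat the linear program, and then turn to the two supplements.

### 3.1. Worst-Case Expected Inventory Cost

The *turning period* $\tau(\boldsymbol z)$ is the first $k\in[n]$ with $D_k(\boldsymbol z)\ge s$. If there is no such $k$, we set $\tau(\boldsymbol z)=n+1$; Jia et al. (2026) label this case $0$. For $k\in[n+1]$, define the linear function

$$
\ell_k(\pi,\boldsymbol\lambda)=h\sum_{t=1}^{k-1}\bigl(\pi s-D_t(\boldsymbol\lambda)\bigr)+b\sum_{t=k}^{n}\bigl(D_t(\boldsymbol\lambda)-\pi s\bigr).
$$

In this notation, their program has variables $\pi_k\in\mathbb R$ and $\boldsymbol\lambda_k\in\mathbb R^n$ for $k\in[n+1]$, and reads

$$
\begin{aligned}
\text{(LOP)}\quad\max\ \ &\sum_{k}\ell_k(\pi_k,\boldsymbol\lambda_k)\\
\text{s.t.}\ \ &\sum_k\pi_k=1,\qquad\sum_k\boldsymbol\lambda_k=\boldsymbol\mu, &&\text{(1a)}\\
&\sum_k|\boldsymbol\lambda_k-\pi_k\boldsymbol\mu|\le\boldsymbol\sigma, &&\text{(1b)}\\
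&\pi_k\ge0,\qquad \pi_k\underline{\boldsymbol\zeta}\le\boldsymbol\lambda_k\le\pi_k\bar{\boldsymbol\zeta}\quad\forall k\in[n+1], &&\text{(1c)}\\
&D_{k-1}(\boldsymbol\lambda_k)\le\pi_ks\quad\forall k\in[n+1],\qquad \pi_ks\le D_k(\boldsymbol\lambda_k)\quad\forall k\in[n]. &&\text{(1d)}
\end{aligned}
$$

**Theorem 1.** *In the setting of Section 2, let $s\ge0$ and $h,b\in\mathbb R$. The set $\{\mathbb E_{\mathbb P}[c(\boldsymbol\zeta)]:\mathbb P\in\mathcal P\}$ equals the set of objective values of feasible solutions of (LOP). Moreover, (LOP) has an optimal solution, and its optimal value is $f^{\rm inv}(s)$.*

**Corollary 1.** *Under the same assumptions, for every optimal solution $(\pi_k^*,\boldsymbol\lambda_k^*)_k$ of (LOP), the distribution*

$$
\mathbb P^*=\sum_{k:\ \pi_k^*>0}\pi_k^*\,\delta_{\boldsymbol\lambda_k^*/\pi_k^*}
$$

*has at most $n+1$ atoms, belongs to $\mathcal P$, and satisfies $\mathbb E_{\mathbb P^*}[c(\boldsymbol\zeta)]=f^{\rm inv}(s)$.*

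**Remark 2 (Meaning of the Variables).** The variable $\pi_k$ represents the probability that the turning period is $k$, and $\boldsymbol\lambda_k/\pi_k$ represents the mean demand path on that event. Jia et al. (2026) offer an interpretation of this kind after deriving (LOP) by duality. Appendix A.1 uses it as the definition of the variables. ∎

### 3.2. Explicit Worst-Case Distribution

Both supplements follow from a bound on the excess demand that a single event can carry. For $p\in[0,1]$, let

$$
g_t(p)=\min\bigl\{p(\bar\zeta_t-\mu_t),\ (1-p)(\mu_t-\underline\zeta_t),\ \sigma_t/2\bigr\}.
$$

**Lemma 1.** *If $\mathbb P\in\mathcal P$ and $\mathbb P(A)=p$, then $\mathbb E_{\mathbb P}[(\zeta_t-\mu_t)\mathbf 1_A]\le g_t(p)$ for all $t\in[n]$.*

Suppose that $\underline\zeta_t<\mu_t<\bar\zeta_t$ for all $t$, as Jia et al. (2026) assume. Set

$$
d_t=\min\Bigl\{\frac{\sigma_t}2,\ \frac{(\bar\zeta_t-\mu_t)(\mu_t-\underline\zeta_t)}{\bar\zeta_t-\underline\zeta_t}\Bigr\},\qquad
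\alpha_t=\frac{d_t}{\bar\zeta_t-\mu_t},\qquad
\beta_t=\frac{d_t}{\mu_t-\underline\zeta_t},
$$

so that $\alpha_t+\beta_t\le1$. Using one variable $V$, uniform on $(0,1)$, for all periods, define

$$
\zeta_t^\circ=\begin{cases}\bar\zeta_t,&V\le\alpha_t,\\ \mu_t,&\alpha_t<V\le1-\beta_t,\\ \underline\zeta_t,&V>1-\beta_t.\end{cases}
$$

This is the three-point distribution of Ben-Tal and Hochman (1972), coupled as in Long et al. (2024). The next result is essentially a special case of the latter work.

**Proposition 1.** *Let $h,b\ge0$ and $\underline\zeta_t<\mu_t<\bar\zeta_t$ for all $t$. The distribution of $\boldsymbol\zeta^\circ$ is a worst case for every $s\ge0$, and*

$$
f^{\rm inv}(s)=h\sum_{t=1}^n\bigl(s-D_t(\boldsymbol\mu)\bigr)+(h+b)\sum_{t=1}^n\max_{p\in[0,1]}\Bigl\{p\bigl(D_t(\boldsymbol\mu)-s\bigr)+\sum_{j=1}^tg_j(p)\Bigr\}.
$$

**Remark 3 (Solving the Program Directly).** The vector $\boldsymbol\zeta^\circ$ takes at most $2n+1$ values. Under the assumptions of Proposition 1, grouping these values by turning period, as in Step 1 of Appendix A.1, gives an optimal solution of (LOP) without a solver. ∎

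### 3.3. Distributionally Robust Chance Constraints

For a fixed delivery plan, the capacity and overshoot constraints of Jia et al. (2026, Constraints (18) and (19)) each compare a sum of distinct demands with a constant. In this subsection, $\zeta_1,\dots,\zeta_n$ denote those demands, which may belong to different retailers. For $\varepsilon\in(0,1)$, let

$$
U_t=\mu_t+\frac{g_t(\varepsilon)}{\varepsilon},\qquad L_t=\mu_t-\frac{g_t(1-\varepsilon)}{\varepsilon}.
$$

These are the constants in their Proposition 1. The following result is due to Ghosal and Wiesemann (2020), with the lower tail obtained by reflection.

**Proposition 2.** *For $\varepsilon\in(0,1)$ and $q\in\mathbb R$,*

$$
\inf_{\mathbb P\in\mathcal P}\mathbb P[D_n(\boldsymbol\zeta)\le q]\ge1-\varepsilon\iff\sum_tU_t\le q,
\qquad
\sup_{\mathbb P\in\mathcal P}\mathbb P[D_n(\boldsymbol\zeta)<q]\le\varepsilon\iff\sum_tL_t\ge q .
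$$

**Remark 4 (Strict Overshoot).** Jia et al. (2026) write the second event with a weak inequality. The equivalence can then fail when $\sum_tL_t=q$. For one demand with range $[0,2]$, $\mu_1=\sigma_1=1$, and $\varepsilon=0.1$, we have $L_1=0$. Yet $\frac12\delta_0+\frac12\delta_2\in\mathcal P$ gives $\mathbb P[\zeta_1\le0]=\frac12$. This boundary issue does not affect Theorem 1. ∎

## 4. Conclusion

This paper derives the linear program of Jia et al. (2026) and its worst-case distribution by averaging demand over each turning period. The argument works because the support is covered by finitely many polytopes on which the cost is affine, and because averaging does not increase absolute deviations. It relies on unrestricted dependence across periods. Remark 1 shows that imposing independence changes the value, so that model requires a separate analysis.

## Appendix A. Proofs

### A.1. Proof of Theorem 1.

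Let $Z_k$ consist of the $\boldsymbol z\in Z$ with $D_{k-1}(\boldsymbol z)\le s$ and, if $k\le n$, also $s\le D_k(\boldsymbol z)$. Since $D_0=0\le s$, each $\boldsymbol z\in Z$ lies in $Z_{\tau(\boldsymbol z)}$. Demands are nonnegative, so on $Z_k$ we have $D_t\le s$ for $t<k$ and $D_t\ge s$ for $t\ge k$. Hence

$$
c(\boldsymbol z)=\ell_k(1,\boldsymbol z)\qquad\forall\boldsymbol z\in Z_k. \tag{A1}
$$

*Step 1: From a distribution to a feasible solution.* Given $\mathbb P\in\mathcal P$, let $\chi_k$ be the indicator of $\{\tau(\boldsymbol\zeta)=k\}$, and set

$$
(\pi_k,\boldsymbol\lambda_k)=\mathbb E_{\mathbb P}\bigl[(\chi_k,\chi_k\boldsymbol\zeta)\bigr].
$$

The random pair on the right is either zero or $(1,\boldsymbol\zeta)$ with $\boldsymbol\zeta\in Z_k$. It therefore satisfies the linear constraints (1c)–(1d) with index $k$, and so does its expectation. The identity $\sum_k\chi_k=1$ gives (1a), and it gives (1b) because

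$$
\sum_k|\boldsymbol\lambda_k-\pi_k\boldsymbol\mu|=\sum_k\bigl|\mathbb E_{\mathbb P}[\chi_k(\boldsymbol\zeta-\boldsymbol\mu)]\bigr|\le\mathbb E_{\mathbb P}|\boldsymbol\zeta-\boldsymbol\mu|\le\boldsymbol\sigma .
$$

By linearity and (A1), the objective value is $\mathbb E_{\mathbb P}\bigl[\sum_k\chi_k\ell_k(1,\boldsymbol\zeta)\bigr]=\mathbb E_{\mathbb P}[c(\boldsymbol\zeta)]$.

*Step 2: From a feasible solution to a distribution.* Take any feasible solution. If $\pi_k=0$, then (1c) forces $\boldsymbol\lambda_k=\boldsymbol0$, so this index contributes to no sum and can be omitted. For the other indices, (1c)–(1d) say that $\boldsymbol z_k:=\boldsymbol\lambda_k/\pi_k\in Z_k$. Constraints (1a)–(1b) then say that $\mathbb P=\sum_k\pi_k\delta_{\boldsymbol z_k}$ belongs to $\mathcal P$. By (A1),

$$
\mathbb E_{\mathbb P}[c(\boldsymbol\zeta)]=\sum_k\pi_k\ell_k(1,\boldsymbol z_k)=\sum_k\ell_k(\pi_k,\boldsymbol\lambda_k).
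$$

The two sets of values thus coincide. The feasible set of (LOP) is closed, bounded by (1a) and (1c), and nonempty by Step 1 applied to $\delta_{\boldsymbol\mu}$. Its maximum is therefore attained and equals $f^{\rm inv}(s)$. □

### A.2. Proof of Corollary 1.

Apply Step 2 to the optimal solution. □

### A.3. Proof of Lemma 1.

Let $X=\zeta_t-\mu_t$. Since $\mathbb E[X]=0$,

$$
\mathbb E[X\mathbf 1_A]=\mathbb E[-X\mathbf 1_{A^c}]=\tfrac12\mathbb E[X(\mathbf 1_A-\mathbf 1_{A^c})].
$$

These three expressions are at most $p(\bar\zeta_t-\mu_t)$, $(1-p)(\mu_t-\underline\zeta_t)$, and $\sigma_t/2$, respectively. □

### A.4. Proof of Proposition 1.

The variable $\zeta_t^\circ$ has mean $\mu_t$ and mean absolute deviation $2d_t\le\sigma_t$, so the distribution of $\boldsymbol\zeta^\circ$ lies in $\mathcal P$. Integrating over the three ranges of $V$ gives

$$
\mathbb E\bigl[(\zeta_t^\circ-\mu_t)\mathbf 1_{\{V\le p\}}\bigr]=\min\bigl\{p(\bar\zeta_t-\mu_t),\ d_t,\ (1-p)(\mu_t-\underline\zeta_t)\bigr\}=g_t(p). \tag{A2}
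$$

The last equality holds because the smaller of the two outer terms never exceeds $(\bar\zeta_t-\mu_t)(\mu_t-\underline\zeta_t)/(\bar\zeta_t-\underline\zeta_t)$.

Let $\psi_t(p)=p(D_t(\boldsymbol\mu)-s)+\sum_{j\le t}g_j(p)$. For any $\mathbb P\in\mathcal P$, Lemma 1 with $A=\{D_t(\boldsymbol\zeta)>s\}$ yields

$$
\mathbb E_{\mathbb P}\bigl[(D_t(\boldsymbol\zeta)-s)^+\bigr]=\mathbb E_{\mathbb P}\bigl[(D_t(\boldsymbol\zeta)-s)\mathbf 1_A\bigr]\le\max_p\psi_t(p).
$$

On the other hand, (A2) shows that for every $p\in[0,1]$,

$$
\mathbb E\bigl[(D_t(\boldsymbol\zeta^\circ)-s)^+\bigr]\ge\mathbb E\bigl[(D_t(\boldsymbol\zeta^\circ)-s)\mathbf 1_{\{V\le p\}}\bigr]=\psi_t(p).
$$

Thus $\boldsymbol\zeta^\circ$ attains the upper bound for all $t$ and $s$ simultaneously. The claim follows from the identity $c=h\sum_t(s-D_t)+(h+b)\sum_t(D_t-s)^+$, whose first sum has the same expectation under every distribution in $\mathcal P$. □

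### A.5. Proof of Proposition 2.

The function $\varphi(p)=\sum_t\bigl(\mu_t+g_t(p)/p\bigr)$ is continuous and nonincreasing on $(0,1]$, and $\varphi(\varepsilon)=\sum_tU_t$.

Suppose that some $\mathbb P\in\mathcal P$ gives $A=\{D_n(\boldsymbol\zeta)>q\}$ a probability $p>\varepsilon$. Lemma 1 then implies

$$
q<\mathbb E_{\mathbb P}[D_n(\boldsymbol\zeta)\mid A]\le\varphi(p)\le\varphi(\varepsilon).
$$

Conversely, suppose that $\varphi(\varepsilon)>q$, and choose $p\in(\varepsilon,1)$ with $\varphi(p)>q$. Place mass $p$ on $(\mu_t+g_t(p)/p)_t$ and mass $1-p$ on $(\mu_t-g_t(p)/(1-p))_t$. By the definition of $g_t$, both points lie in $Z$. The mean is $\boldsymbol\mu$, and the mean absolute deviations are $2g_t(p)\le\sigma_t$. This distribution therefore belongs to $\mathcal P$, and it has $\mathbb P[D_n(\boldsymbol\zeta)>q]\ge p>\varepsilon$. This proves the first equivalence.

The argument does not use nonnegativity of demand. Applying it to $-\boldsymbol\zeta$ and $-q$ replaces $U_t$ by $-L_t$ and proves the second equivalence. □
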